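\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Capa}{Cap}

\title[Information Capacity of Tomographic PIV]{Optimal Seeding Density and Information Capacity of Dynamic Discrete Tomography: The Limits of Tomographic PIV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In tomographic PIV a flow is inferred from $T\ge2$ exposures of tracer particles, each recorded by $\ell\ge3$ cameras. The seeding density is usually limited by requiring that every exposure be reconstructible on its own. We determine the limit when the flow itself is the unknown. For a volume of $d^D$ cells let $k_*=d^{D-1-1/(\ell T-1)}$.
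(i) At no seeding density do the images carry more than $O(k_*)$ nats about a volume preserving flow with a mild amount of shear. If all rays have $d$ cells, the maximum is $(\ell T-1+o(1))k_*$. It is attained only with $(1+o(1))k_*$ particles, where true tracks and ghost tracks are equally frequent.
(ii) Cross-correlation of back-projections recovers of order $k_*/\log d$ independent velocity vectors, although almost all points of each back-projection are ghosts. No method does better by more than a constant factor.
For four cameras and two exposures in 3D, $k_*=d^{13/7}$, whereas the single-exposure criteria stop at $d^{5/3}$.
\end{abstract}

\maketitle

\section{Introduction}

Tomographic particle image velocimetry (PIV) measures a flow by seeding it with particles and photographing them with a few cameras at two or more instants \cite{Els06}. With $\ell$ cameras and $n=d^D$ cells, each exposure, or \emph{frame}, yields an underdetermined system $Ax=b$, $x\ge0$, whose binary matrix has $\ell$ ones per column. More particles sample the flow more finely. They also create \emph{ghosts}, empty cells that look occupied to every camera. Petra, Schn\"orr and Schr\"oder \cite{PSS} proposed to choose the number $k$ of particles so that each frame has a unique reconstruction. Their critical values are at most of order
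\begin{equation}\label{eq:k1}
k_1=d^{\,D-1-1/(\ell-1)},
\end{equation}
see Section \ref{sec:disc}.

The particles, however, are only a means of measuring the flow. We therefore consider all $T$ frames together,
\begin{equation}\label{eq:system}
b^t=A\phi_tx,\quad t=1,\dots,T,\qquad\text{or briefly}\qquad b=A_\phi x .
\end{equation}
The \emph{flow} $\phi=(\phi_1,\dots,\phi_T)$ consists of permutations of the cells with $\phi_1=\mathrm{id}$, the discrete form of an incompressible motion. The particle counts $x_c$ are independent Poisson variables with mean $p=k/n\le1$. Both $x$ and $\phi$ are unknown.

How much can be learned about $\phi$, by any method and at any seeding density, and which density is best? The answer is governed by
\begin{equation}\label{eq:kstar}
L=\ell T,\qquad \gamma=\frac1{L-1},\qquad k_*=d^{\,D-1-\gamma}.
\end{equation}
We assume only that the flow does not carry most of a line of sight along with it (Definition \ref{def:shear}).
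\begin{itemize}
\item The largest possible mutual information between flow and images, over all $k\le n$, is of order $k_*$. If all rays have $d$ cells, it equals $(L-1+o(1))k_*$, and $k\sim k_*$ is the unique optimal seeding (Theorem \ref{thm:cap}).
\item Suppose that the flow has an independent displacement in each of $N$ interrogation windows. The largest $N$ for which the displacements can be recovered is of order $k_*/\log d$. It is reached in polynomial time by cross-correlation, within the factor $\exp(1+\gamma)$ if all rays have $d$ cells. At the same order of $N$, all but $o(k)$ particles are recovered as well (Theorem \ref{thm:res}).
\end{itemize}
Since $k_*/k_1$ is a positive power of $d$, uniqueness of single frames is not what limits the measurement.

\subsection{Related Work}
Reduced systems and critical sparsity values for one frame were developed in \cite{PS,PSS}. Experimentalists know that ghosts tend not to follow a flow whose velocity varies along the lines of sight \cite{Els11}. Motion tracking enhancement \cite{MTE} and Shake-The-Box \cite{STB} use temporal coherence to work at higher densities. The closest mathematical work is that of Dalitz, Petra and Schn\"orr \cite{DPS}. They regard a second frame as a virtual sensor and show, in their scenario, that this doubles the performance of the static sensor. The stacked system \eqref{eq:system}, and the idea that it should act like additional cameras, are taken from there. Complexity results for dynamic discrete tomography are surveyed in \cite{AG}. The recovery theorems for moving particles in \cite{HSW} assume that some frames can be reconstructed individually. We know of no earlier bound on the information about the flow that holds at all densities, and of no earlier derivation of an optimal density.

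Several of our tools have precedents. Integrating the derivative of an entropy along a channel parameter is the area method of coding theory \cite{MMU}. The factor $d^{-1/(L-1)}$ also occurs in rate bounds for codes with many disjoint repair groups \cite{TBF}, and entropy bounds for scalar Poisson approximation appear in \cite{KHJ}. The recursion in Proposition \ref{prop:known} is of the kind used for verification decoding \cite{LM}. The tail bound of Section \ref{sec:tail} follows the disjointness method of Erd\H{o}s and Tetali \cite{ET}.

\subsection{Notation}
The integers $D\ge2$, $\ell\ge3$, $T\ge2$ and the camera directions are fixed, and $d\to\infty$. Thus $L\ge6$ and $L\gamma=1+\gamma$. We set
\[
\rho_*=d^{-\gamma},\qquad p_*=k_*/n=\rho_*/d=\rho_*^L,\qquad \tau=k/k_*=p/p_* .
\]
Logarithms are natural. Entropy, mutual information and relative entropy are written $H$, $I$ and $\KL$. A cell $c$ is \emph{occupied} if $x_c\ge1$, and $1_X$ is the indicator vector of $X$. \emph{With high probability} means with probability tending to one. All error terms are uniform in the flow.

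\section{Graph Related Properties of Stacked Projection Matrices}

\subsection{Imaging Geometry}
Let $C=[d]^D$ be the set of cells, and let $v_1,\dots,v_\ell\in\Z^D$ be pairwise non-parallel primitive vectors. The \emph{rays} of camera $i$ are the sets $(c+\Z v_i)\cap C$, $c\in C$, and $A$ is the incidence matrix of rays and cells. This includes the three-camera square and the four-camera cube of \cite{PSS}. We also admit the periodic version, in which $c+\Z v_i$ is reduced modulo $d$. There we take $d$ coprime to the nonzero entries and $2\times2$ minors of $(v_1,\dots,v_\ell)$.

A geometry is \emph{regular} if every ray has $d$ cells. All periodic geometries are regular, and so is the cube with three orthogonal cameras studied in \cite{PS}. Every geometry has the following properties.
\begin{enumerate}[(G1)]
\item Two different rays share at most one cell.
\item On each ray some coordinate is injective. Hence a ray meets a product set $I_1\times\dots\times I_D$ in at most $\max_i|I_i|$ cells.
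\item At most $O(sd^{D-2})$ rays have $s$ or fewer cells.
\end{enumerate}
For (G3), there are $O(d^{D-1})$ rays in total. If $s/d$ is small, the first cell of a ray with at most $s$ cells lies within $O(1)$ of one facet of the cube and within $O(s)$ of a non-parallel facet.

A \emph{pixel} $r$ is a pair of a frame and a ray, $|r|$ is the number of cells of that ray, and $R$ is the set of pixels. A set of pixels is \emph{lit} if $b_r>0$ for all its elements. The \emph{track} of a sequence of cells $(c_1,\dots,c_T)$ consists of the $L$ pixels that see $c_t$ in frame $t$, $t=1,\dots,T$. We write $e_c$ for the track of $(\phi_t(c))_t$, so that $1_{e_c}$ is a column of $A_\phi$, and $\calN(X)=\bigcup_{c\in X}e_c$.

A family of tracks is \emph{simple} if no two of them visit the same cell in the same frame. The family $\{e_c\}$ is simple.

\begin{lemma}\label{lem:closure}
Let $\calG$ be a simple family and $U\subset R$. At most $|U|^2$ members of $\calG$ contain two pixels of $U$ from the same frame. Let $\ol U$ be the union of $U$ and these members. If a track $e$ satisfies $e\cap\ol U\subset U$, then every $g\in\calG$ contained in $U\cup e$ equals $e$ or is contained in $U$.
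\end{lemma}
\begin{proof}
By (G1), two pixels of one frame lie in at most one member. If $g\ne e$, the two tracks visit different cells in some frame, so $g\setminus e\subset U$ contains at least $\ell-1\ge2$ pixels of that frame. Hence $g\subset\ol U$, and $g\cap e\subset U$.
\end{proof}

\subsection{Shearing Flows}
For $B\subset R$ let $\deg B=|\{c\colon B\subset e_c\}|$. Note that $\deg\{r\}=|r|$ for every flow. Fix $\veps\in(0,\gamma)$, which may be arbitrarily small.

\begin{definition}\label{def:shear}
A flow is \emph{shearing} if
\begin{equation}\label{eq:shear}
\deg B\le d^{1-\veps}\rho_*^{|B|-1}
\end{equation}
for all $B\subset R$ with $2\le|B|\le L-1$.
\end{definition}

The right-hand side is at least one in this range. By (G1), the condition therefore only concerns sets of pixels from distinct frames. For $T=2$ it says that at most $d^{1-\gamma-\veps}$ cells of any line of sight are carried onto a common line of sight. It excludes the fluid at rest, for which later frames repeat the first.

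The joint cumulant of $(b_r)_{r\in B}$ is $p\deg B$. Hence
\begin{equation}\label{eq:Z}
Z(U):=\EE\prod_{r\in U}b_r=\sum_{\pi}\prod_{B\in\pi}p\deg B,
\end{equation}
where $\pi$ runs over the partitions of $U$. Let the flow be shearing, $\tau$ fixed and $|U|\le L$. The partition into singletons contributes at most $(\tau\rho_*)^{|U|}$. Every other partition without a block of size $L$ contributes $O(d^{-\veps}\rho_*^{|U|})$. In particular,
\begin{equation}\label{eq:lit}
\Pr(U\text{ is lit})\le Z(U)=O(\rho_*^{|U|})\qquad\text{for }|U|\le L,
\end{equation}
because a block of size $L$ contributes at most $p=\tau\rho_*^L$.

Our main example is the interrogation window model of PIV. Divide $[d]$ into $\nu$ intervals of lengths $\lfloor w\rfloor$ or $\lceil w\rceil$, where $w=d/\nu$. This divides $C$ into $N=\nu^D$ \emph{windows}. Let $\Delta\le w$ be a positive integer.

\begin{definition}
In a \emph{window flow}, each window $W$ is shifted cyclically between consecutive frames by a vector in $\{0,\dots,\Delta-1\}^D$. The list $u_W$ of these $T-1$ vectors has $M=\Delta^{D(T-1)}$ possible values. In the \emph{random} window flow the $u_W$ are independent and uniform.
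\end{definition}

For $\Delta\ll w$, almost all of each window is translated rigidly. We shall use twice that $L/2\ge T+1$, and therefore
\begin{equation}\label{eq:exponents}
(1+\gamma)/D\le L\gamma/2\le1-T\gamma .
\end{equation}

\begin{lemma}\label{lem:window}
Let $\Delta\ge d^{\beta-o(1)}$ with $(D-1)\beta>\gamma+\veps$, and let $w\le d^{(1+\gamma)/D+o(1)}$. Then the random window flow is shearing with probability $1-d^{-\omega(1)}$. For large $d$, the expectation $\EE\deg B$ obeys the bound \eqref{eq:shear} for $2\le|B|\le L$.
\end{lemma}
\begin{proof}
If $|B|=L$, then $\deg B\le1$, and equality prescribes one $u_W$. Thus $\EE\deg B\le1/M\le d^{-\veps}$, as required. It remains to treat sets $B$ of $j$ pixels from distinct frames, $2\le j\le T$. Put $h=d^{1-\veps}\rho_*^{j-1}$.

Follow a cell on the ray of the earliest pixel of $B$. Given the past, its next position is uniform on a product set with sides $\Delta$. By (G2), it lies on a given ray with probability at most $\Delta^{1-D}$. Hence $\EE\deg B\le d\Delta^{-(D-1)(j-1)}=o(h)$. The windows contribute independently to $\deg B$, each at most $w+1$, so Chernoff's bound gives $\Pr(\deg B>h)\le2^{-h/(w+1)}$. By \eqref{eq:exponents}, $h/(w+1)\ge d^{\gamma-\veps-o(1)}$. There are only polynomially many sets $B$.
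\end{proof}

\subsection{Guaranteed Recovery for a Known Flow}
The next statement is needed both for recovering particles and for the sharp upper bound on the capacity. For the latter it matters that its range extends beyond $\tau=1$. Put $\tau_1=4^\gamma$.

\begin{proposition}\label{prop:known}
Let $\phi$ be shearing and let $\tau\le\tau_1$ be fixed. Then
\[
\EE\max\{\|x'-x\|_1\colon A_\phi x'=b,\ x'\ge0\}=o(k).
\]
\end{proposition}
\begin{proof}
Call a cell $c$ \emph{loose} if $x'_c<x_c$ for some solution $x'$. All solutions have the same sum, so $\|x'-x\|_1\le2\sum_{c\text{ loose}}x_c$. Poisson variables satisfy $\EE[x_cf(x)]=p\,\EE f(x+1_c)$. It therefore suffices to show, uniformly in $c_0$, that $c_0$ is loose for $x+1_{c_0}$ with probability $o(1)$.

A \emph{branch} of depth $0$ is empty. A branch of depth $j$ at a pixel $r$ consists of
\begin{itemize}
\item a first cell $g$ with $r\in e_g$, called a ghost node attached at $r$;
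\item for each $s\in e_g\setminus\{r\}$, an occupied cell $c\ne g$ with $s\in e_c$, called a particle node attached at $s$;
\item for each such $c$ and each $r'\in e_c\setminus\{s\}$, a branch of depth $j-1$ at $r'$ whose first cell is not $c$.
\end{itemize}
Fix $J$ and $r_0\in e_{c_0}$. A \emph{tree} consists of the particle node $c_0$ and a branch of depth $J$ at $r_0$ whose first cell is not $c_0$. If $c_0$ is loose, a tree exists. Indeed, the difference between a solution and $x+1_{c_0}$ sums to zero over the cells seen by any pixel, and is negative only at occupied cells. So we can alternate between its negative and positive entries.

\emph{Step 1: with high probability no tree repeats a cell.}
List the nodes starting with $c_0$. Take the ghost nodes level by level, each followed at once by its $L-1$ particle nodes, and call such a group a \emph{round}. Let $U$ denote the union of the tracks listed before a given node, and form $\ol U$ with respect to $\{e_c\}$. Its size is $O_J(1)$. The node is \emph{fresh} if its track meets $\ol U$ only in the pixel where it is attached.

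As long as all nodes are fresh, they are distinct cells. Each pixel then lies only on the node that introduced it and on the node attached there. By Lemma \ref{lem:closure}, $U$ contains no tracks $e_c$ other than those of the nodes. Each fresh round multiplies the expected number of such lists by at most $d(dp)^{L-1}=\tau^{L-1}\le4$.

Fix a list of fresh rounds and condition on its particle nodes being occupied. Their tracks have union $U$, so pixels outside $U$ are unaffected. We show that the next round can contain a node that is not fresh only with probability $O_J(d^{-\veps})$. Let $g$ be its ghost node.
\begin{enumerate}[(i)]
\item Suppose $g$ is not fresh, and let $j=|e_g\cap U|$. If $j=L$, then $g$ would be the only earlier node through its attaching pixel, namely its parent, which is excluded. So $1\le j\le L-1$. The track $e_g$ contains $\max(j,2)$ pixels of $\ol U$. By \eqref{eq:shear} there are $O_J(d^{1-\veps}\rho_*^{j-1})$ choices for $g$. Its other $L-j$ pixels are lit with probability $O(\rho_*^{L-j})$.
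\item Suppose $g$ is fresh and its $i$-th particle node $c$ is the first that is not. The choices of $g$ and of the earlier particle nodes contribute $O(d\rho_*^{i-1})$. The cell $c$ is new, since so far its attaching pixel lies on $e_g$ only. Let $e_c$ contain exactly $j\ge1$ of the $L-i$ pixels of $e_g$ that are not yet on a particle node. It contains $\max(j,2)$ pixels of the current $\ol U$, so the choice and occupation of $c$ contribute $O_J(d^{-\veps}\rho_*^j)$. The remaining $L-i-j$ pixels of $e_g$ are lit, independently of these occupations, with probability $O(\rho_*^{L-i-j})$.
\end{enumerate}
In both cases the product is $O_J(d^{-\veps})$, because $d\rho_*^{L-1}=1$. Summing over the boundedly many rounds completes Step 1.

\emph{Step 2: trees without repetition are rare.}
Let $q_j$ be the maximum over $r$ of the probability that $x$ has a branch of depth $j$ at $r$ with distinct particle nodes. By the inequality of van den Berg and Kesten \cite{BK}, increasing events of independent bits occur on disjoint sets of bits with probability at most the product of their probabilities. A branch of this kind with a prescribed first cell therefore exists with probability at most
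\[
(dp)^{L-1}q_{j-1}^{(L-1)^2}\le4q_{j-1}^{25}/d .
\]
Decreasing events are positively correlated \cite{Harris}, so $1-q_j\ge(1-4q_{j-1}^{25}/d)^d$. Hence $\limsup_dq_J$ is at most the $J$-th iterate of $f(q)=1-\exp(-4q^{25})$ at $q=1$. With $\sigma=\sum_{i\le31}1/i>4$, the weighted inequality of arithmetic and geometric means gives
\[
-\log(1-q)\ge\sum_{i\le31}q^i/i\ge\sigma q^{31/\sigma}>4q^{25},\qquad0<q<1 .
\]
Thus $f(q)<q$ on $(0,1]$, and the iterates tend to zero. Let first $d\to\infty$ and then $J\to\infty$.
\end{proof}

\section{Arbitrary Flows - Information Capacity}

\begin{definition}
The \emph{capacity} $\Capa(k)$ is the maximum of $I(\phi;b)$ over all random shearing flows $\phi$ independent of $x$, when the expected number of particles is $k$.
\end{definition}

Let $P_\phi$ be the law of $b$ for a given flow and $\ol P=\EE P_\phi$. Whatever the flow, $b_r$ is Poisson with mean $p|r|$. Let $Q$ be the product of these Poisson laws. Then
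\begin{equation}\label{eq:MI}
I(\phi;b)=\EE\KL(P_\phi\|Q)-\KL(\ol P\|Q).
\end{equation}
All information about the flow thus resides in the dependence between pixels.

\subsection{Dependence of Measurements}
We work slightly more generally. Let $\calG$ be a family of $L$-subsets of $R$ with weights $\omega_e>0$, covering $R$. Let $x_e$ be independent Poisson variables with means $p\omega_e$, and $b=\sum_ex_e1_e$. Then \eqref{eq:Z} holds with $\deg B=\sum_{e\supset B}\omega_e$. With $P$ the law of $b$ and $Q$ the product of its marginals, put
\[
F(p)=\KL(P\|Q)=\sum_rH(b_r)-H(b).
\]
We write $F_\phi$ in the case of the tracks of a flow with unit weights. The key observation is that the growth of $F$ is controlled by moments of only $L$ pixels at a time.

\begin{lemma}\label{lem:key}
We have $F(p)\to0$ as $p\to0$, and
\[
F'(p)\le\sum_{e\in\calG}\omega_e\log\frac{Z(e)}{\prod_{r\in e}\EE b_r}.
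\]
\end{lemma}
\begin{proof}
The first claim follows from $0\le F\le\sum_rH(b_r)$. Let $\Lambda=P/Q$, so that $F=\EE\log\Lambda(b)$. Since $b$ determines $\|x\|_1$, we have on the support of $P$
\[
\log\Lambda(b)=(L-1)\Big(p\sum_e\omega_e-\|x\|_1\log p\Big)+h(b),
\]
where $h$ has polynomial growth and does not depend on $p$. The $p$-derivative of this expression has mean zero. Differentiating the Poisson weights and applying Jensen's inequality gives
\[
F'(p)=\sum_e\omega_e\,\EE\log\frac{\Lambda(b+1_e)}{\Lambda(b)}
\le\sum_e\omega_e\log\sum_yQ(y)\Lambda(y+1_e).
\]
Now $Q(y)/Q(y+1_e)=\prod_{r\in e}(y_r+1)/\EE b_r$. The inner sum therefore equals
\[
\sum_yP(y+1_e)\prod_{r\in e}\frac{y_r+1}{\EE b_r}=\EE\prod_{r\in e}\frac{b_r}{\EE b_r}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:F}
Suppose that $\deg\{r\}=|r|$ for all $r$ and that \eqref{eq:shear} holds for $2\le|B|\le L-1$. Then, uniformly for $0\le p_1\le p_2\le1$,
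\begin{equation}\label{eq:F}
F(p_2)-F(p_1)\le\sum_e\omega_e\int_{p_1}^{p_2}\log\Big(1+\frac{\omega_e\,p^{1-L}}{\prod_{r\in e}|r|}\Big)\,\mathrm dp+o(k_*).
\end{equation}
If \eqref{eq:shear} also holds for $|B|=L$, then $F(p)=o(k_*)$ uniformly for $p\le1$.
\end{proposition}
\begin{proof}
By \eqref{eq:Z}, the ratio in Lemma \ref{lem:key} is
\[
\sum_\pi\prod_{B\in\pi}\frac{p\deg B}{\prod_{r\in B}p|r|}.
\]
Singleton blocks give the factor one. The partition into singletons and the partition with one block give the two terms inside the logarithm in \eqref{eq:F}.

Put $\lambda_e=\min_{r\in e}|r|/d$ and $\eta_e=d^{-\veps/L}p_*\lambda_e^{-2}$. A block of size $s\ge2$ that obeys \eqref{eq:shear} gives a factor of at most
\[
d^{-\veps}(p_*/p)^{s-1}\lambda_e^{-s}\le(\eta_e/p)^{s-1}.
\]
The remaining partitions therefore increase the logarithm by $O(\log(1+\eta_e/p))$. Since $\eta_e\ge d^{-2}$,
\[
\int_0^1\log(1+\eta_e/p)\,\mathrm dp=\log(1+\eta_e)+\eta_e\log(1+1/\eta_e)=O(\eta_e\log d).
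\]
By (G3), $\sum_e\omega_e\lambda_e^{-2}\le d^2\sum_r1/|r|=O(n\log d)$. The total error is $O(k_*d^{-\veps/L}\log^2d)=o(k_*)$. Under the additional hypothesis, the partition with one block is part of this error.
\end{proof}

\subsection{Two Entropy Estimates}
We now evaluate the two terms of \eqref{eq:MI}.

\begin{lemma}\label{lem:exact}
In a regular geometry, every shearing flow satisfies
\[
F_\phi(\tau p_*)=(L-1)\,\tau(1-\log\tau)\,k_*+o(k_*)\qquad\text{uniformly for }0<\tau\le\tau_1 .
\]
\end{lemma}
\begin{proof}
We have $F_\phi=\sum_rH(b_r)-H(x)+H(x\,|\,b)$. A Poisson variable with small mean $\lambda$ has entropy $\lambda(1-\log\lambda)+O(\lambda^2)$. Up to $o(k_*)$, the first two terms give
\[
Lk(1-\log(pd))-k(1-\log p)=(L-1)k(1-\log\tau),
\]
because $(pd)^L=\tau^{L-1}p$. It remains to show $H(x\,|\,b)=o(k_*)$.

This quantity increases with $p$. Indeed, a denser seeding is a sparser one plus independent particles, and revealing the latter cannot raise the entropy. So let $\tau=\tau_1$. Choose a nonnegative integer solution $x'$ as a function of $b$. Then $x-x'$ is supported on the cells with lit tracks, whose expected number is $O(k_*)$ by \eqref{eq:lit}. Compare its conditional law with that of independent entries on these cells, taking the value $z\in\Z$ with probability proportional to $\delta^{|z|}$, where $0<\delta<1$. Gibbs' inequality yields
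\[
H(x\,|\,b)\le\EE\|x-x'\|_1\log\frac1\delta+O(k_*)\log\frac{1+\delta}{1-\delta}.
\]
Apply Proposition \ref{prop:known} and let $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:mixture}
For the random window flow with $\nu=\lceil d^{1-1/D}\rceil$ and $\Delta=\lfloor w\rfloor$, we have $\KL(\ol P\|Q)=o(k_*)$ uniformly for $\tau\le\tau_1$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:window} applies with $\beta=1/D$, since $(D-1)/D\ge1/2>2\gamma$. Consider an auxiliary model in which every particle draws its own independent copy of $u_W$, and let $\tilde b$ be its images. The numbers of particles on the various tracks are then independent Poisson variables, and the weighted degrees are $\EE\deg B$. By Lemma \ref{lem:window} and Proposition \ref{prop:F},
\[
H(\tilde b)=\sum_rH(\tilde b_r)-o(k_*)=\sum_rH(b_r)-o(k_*).
\]
Couple the two models so that every particle that is alone in its window has the same track in both. The expected number of other particles is at most $kp(w+1)^D=O(k_*d^{-\gamma})$. The list of their tracks in both models has entropy $O(k_*d^{-\gamma}\log d)$, and together with $b$ it determines $\tilde b$. Hence $H(b)\ge H(\tilde b)-o(k_*)$.
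\end{proof}

The flows of Lemma \ref{lem:window} fail to be shearing with probability $d^{-\omega(1)}$, and the logarithm of their number is polynomial in $d$. Conditioning on whether the flow is shearing shows that, for large $d$, they satisfy
\begin{equation}\label{eq:cond}
I(\phi;b)\le\Capa(k)+1 .
\end{equation}

\subsection{Critical Seeding Density}
Let $\bar k=\frac1L\sum_{r\in R}|r|^{-\gamma}$. By (G3), $\bar k=\Theta(k_*)$, and $\bar k=k_*$ in a regular geometry.

\begin{theorem}\label{thm:cap}
\begin{enumerate}[(a)]
\item In every geometry,
\[
(L-1-o(1))\,k_*\le\Capa(k_*)\le\sup_{k\le n}\Capa(k)\le\Big(\frac{\pi}{\sin\pi\gamma}+o(1)\Big)\bar k .
\]
\item In a regular geometry, uniformly in $\tau$,
\begin{align*}
\Capa(\tau k_*)&=\big((L-1)\,\tau(1-\log\tau)+o(1)\big)k_*&&\text{for }0<\tau\le\tau_1,\\
\Capa(\tau k_*)&\le\big(L-1-\gamma/2+o(1)\big)k_*&&\text{for }\tau_1\le\tau\le n/k_* .
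\end{align*}
Hence $\sup_{k\le n}\Capa(k)\sim(L-1)k_*$, and this value is attained asymptotically if and only if $k\sim k_*$.
\item There is a family of $\exp((L-1-o(1))k_*)$ shearing flows that can be identified from $b$ at $k=k_*$ with maximal error probability $o(1)$. In a regular geometry, the constant $L-1$ cannot be increased at any $k\le n$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} By \eqref{eq:MI}, $\Capa(k)\le\max_\phi F_\phi(p)$. We have $\int_0^\infty\log(1+t^{1-L})\,\mathrm dt=\pi/\sin\pi\gamma$. So \eqref{eq:F} gives
\[
F_\phi(p)\le\frac{\pi}{\sin\pi\gamma}\sum_c\prod_{r\in e_c}|r|^{-\gamma}+o(k_*).
\]
Each product is at most $\frac1L\sum_{r\in e_c}|r|^{-1-\gamma}$, and these terms sum to $\bar k$. This proves the upper bound in (a).

In a regular geometry, Lemma \ref{lem:exact} gives the upper bound for $\tau\le\tau_1$. For larger $\tau$ we start the integration in \eqref{eq:F} at $\tau_1p_*$ and obtain
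\[
F_\phi(\tau p_*)/k_*\le(L-1)\tau_1(1-\log\tau_1)+\int_{\tau_1}^\infty t^{1-L}\,\mathrm dt+o(1).
\]
Since $(1-y)\exp(y)\le1-y^2/2$ for $y\ge0$, the first term is at most $L-1-\gamma(\log4)^2/2\le L-1-0.96\gamma$. The integral is $\tau_1/(4(L-2))$, which is at most $0.42\gamma$ because $L\ge6$.

\emph{Lower bounds.} Take the flow of Lemma \ref{lem:mixture}. The probability $P_\phi(b)$ is at least that of the actual seeding $x$. Moreover $|r|\le d$ and $\prod_rb_r!\ge\prod_cx_c!$. Hence
\[
P_\phi(b)\ge\frac{\exp(-k)\,p^{\|x\|_1}}{\prod_cx_c!},\qquad
Q(b)\le\frac{\exp(-Lk)\,(pd)^{L\|x\|_1}}{\prod_cx_c!},
\]
and consequently
\begin{equation}\label{eq:density}
\log\frac{P_\phi(b)}{\ol P(b)}\ge(L-1)\big(k-\|x\|_1\log\tau\big)-\log\frac{\ol P(b)}{Q(b)}.
\end{equation}
Take expectations and use Lemma \ref{lem:mixture} and \eqref{eq:cond}. This gives the lower bounds in (a) and (b). The function $\tau(1-\log\tau)$ has its unique maximum at $\tau=1$, which completes (b).

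\emph{Part (c).} The converse follows from (b) and Fano's inequality. For existence we use Shannon's bound \cite{Shannon}. For $K$ independent copies of $\phi$ and any $s>0$, there is a decoder whose expected average error is at most
\[
\Pr\big(\log(P_\phi(b)/\ol P(b))\le\log K+s\big)+\exp(-s).
\]
The positive part of $\log(\ol P(b)/Q(b))$ has expectation at most $\KL(\ol P\|Q)+1=o(k_*)$. By \eqref{eq:density} with $\tau=1$ and Markov's inequality, the error is $o(1)$ for $s=\sqrt{k_*}$ and a suitable $\log K=(L-1-o(1))k_*$. So, for some realization, all but $o(K)$ of the copies are shearing and have error probability $o(1)$. Discard the others.
\end{proof}

\section{Interrogation Windows - Recovery of the Flow}

The family in Theorem \ref{thm:cap}(c) comes without a practical decoder. We now show that the order $k_*$ is reached for natural flows by the standard operation of PIV.

\subsection{Correlation of Reduced Systems}
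As in \cite{PSS}, let $C_{b^t}$ be the set of cells all of whose rays are lit in frame $t$. These are the columns of the reduced system of that frame.

A \emph{local motion} $\psi$ of a window $W$ consists of injective maps $\psi_t\colon W\to C$ with $\psi_1=\mathrm{id}$, each having its image in a box with sides at most $w\log d$. Its tracks $g_c$, $c\in W$, form a simple family. A cell $c\in W$ is a \emph{match} if $g_c$ is lit. The number of matches is
\begin{equation}\label{eq:score}
S(\psi)=\sum_{c\in W}\prod_{t=1}^T1_{C_{b^t}}(\psi_t(c)).
\end{equation}
For two frames and a shift $\psi$, this is the cross-correlation of the two back-projections. A match is \emph{true} if $c$ is occupied and $g_c=e_c$, and \emph{false} otherwise.

For the recovery statements, $\tau$ is fixed and the mean number of particles per window is
\[
\mu=k/N=\Theta(\log d),\qquad\text{so that}\qquad w=d^{(1+\gamma)/D+o(1)}.
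\]

\subsection{A Tail Bound}\label{sec:tail}
Matches are dependent, because they share rays and because one particle lights many of them. Up to an additive constant, false matches nevertheless have a Poisson upper tail.

\begin{proposition}\label{prop:tail}
For every $a>0$ there is a constant $K$ such that, for large $d$, every shearing flow, every local motion and every integer $j\ge1$,
\[
\Pr(\text{there are at least $j+K$ false matches})\le\frac{m^j}{j!}+d^{-a},\qquad m=(1+o(1))\tau^{L-1}\mu .
\]
\end{proposition}
\begin{proof}
The \emph{weight} of $X\subset C$ is $p^{|X|}$. It bounds the probability that $X$ is occupied. If a family of nonempty sets has total weight at most $m'$, then
\begin{equation}\label{eq:ET}
\Pr(\text{$j$ pairwise disjoint members are occupied})\le(m')^j/j! .
\end{equation}
A \emph{cover} of $U\subset R$ is a minimal set $X$ with $U\subset\calN(X)$. Assigning each pixel to a cell that covers it partitions $U$ into $|X|$ blocks. So the covers with $i$ cells have total weight at most the contribution to \eqref{eq:Z} of the partitions with $i$ blocks.

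\emph{Step 1: one cell touches few matches.}
A nonempty set $B$ of pixels lies in at most $w\log d$ tracks $g_c$ by (G2), and in at most one if $|B|>T$ by (G1). For $U$ of bounded size, \eqref{eq:lit} and \eqref{eq:exponents} give
\begin{equation}\label{eq:ext}
\sum_{c\colon\emptyset\ne g_c\cap U\ne g_c}Z(g_c\setminus U)=O\big(\rho_*^{L-T}w\log d+\rho_*\big)\le d^{-\gamma+o(1)}\le d^{-\veps}.
\end{equation}
Start with $X=\{c_0\}$ for any $c_0\in C$. As long as some lit $g_c$ meets $\calN(X)$ without being contained in it, add to $X$ an occupied cover of $g_c\setminus\calN(X)$. The added cells are new. By \eqref{eq:ext}, $s$ such steps are possible from some $c_0$ with probability at most $nd^{-\veps s}$. This is at most $d^{-a}/2$ for a constant $s$.

When the process stops, all lit tracks $g_c$ that meet $e_{c_0}$ lie in $\calN(X)$. By Lemma \ref{lem:closure}, except with probability $d^{-a}/2$, no $e_{c_0}$ meets more than a constant number $K_1$ of lit tracks $g_c$.

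\emph{Step 2: witnesses rarely overlap.}
A \emph{witness} for $c\in W$ is a cover of $g_c$ with at least two cells. If $g_c=e_{c'}$, then $c'=c$, as the first frame shows. Hence every false match has an occupied witness. By the estimates following \eqref{eq:Z}, all witnesses together have weight at most $(1+o(1))|W|(\tau\rho_*)^L$, which we take as $m$. Call the following sets \emph{exceptional}:
\begin{enumerate}[(i)]
\item witnesses with fewer than $L$ cells;
\item witnesses $X$ for some $c$, with $L$ cells, such that $\calN(X)$ contains a track $g_{c'}\ne g_c$ that is not the track of a cell of $X$;
\item unions of a witness $X$ and a cover of $g_{c'}\setminus\calN(X)$, where $\emptyset\ne g_{c'}\cap\calN(X)\ne g_{c'}$.
\end{enumerate}
Each type has total weight $O(\mu d^{-\veps})$. For (i) this follows from \eqref{eq:Z}, and for (iii) from \eqref{eq:ext}. A set of type (ii) consists of one cell for each pixel of $g_c$. Start with $U=g_c$ and add the tracks of these cells one by one. By Lemma \ref{lem:closure} for the family $\{g_{c'}\}$, one of them meets the current $\ol U$ in a second pixel. By \eqref{eq:shear}, this leaves $O(d^{1-\veps})$ choices for that cell instead of $d$, which proves the claim.

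Let $V$ be the union of a maximal family of disjoint occupied exceptional sets. By \eqref{eq:ET}, $|V|$ is at most a constant $K_2$, except with probability $d^{-a}/2$.

\emph{Step 3.}
Choose an occupied witness $X_c$ for every false match $c$. By minimality, the track of each cell of $X_c$ meets $g_c$. Outside the two error events, at most $K_1K_2$ false matches therefore have a witness that meets $V$. The other witnesses are pairwise disjoint. Indeed, if $X_c$ meets $X_{c'}$ and $c\ne c'$, then $g_{c'}$ meets $\calN(X_c)$, and it is not the track of an occupied cell. So $X_c\cup X_{c'}$ contains an exceptional set, which must meet $V$. Now apply \eqref{eq:ET} to the witnesses.
\end{proof}

\subsection{Critical Resolution and Recovery}
We first treat an arbitrary shearing flow, which need not be random or piecewise rigid. Let $\alpha(\psi)$ be the fraction of cells of $W$ on which $\psi$ agrees with $\phi$ in all frames.

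\begin{theorem}\label{thm:general}
For $\delta\in(0,1)$ and $a>0$ there are constants $\tau,\kappa>0$ with the following property. Let $k=\tau k_*$ and $\mu\sim\kappa\log d$, and give each window a list of at most $d^a$ local motions. For every shearing flow, with high probability,
\[
|S(\psi)/\mu-\alpha(\psi)|\le\delta\qquad\text{for all windows and all listed }\psi .
\]
In each window, a maximizer of $S$ thus maximizes the agreement with the true flow up to $2\delta$.
\end{theorem}
\begin{proof}
The number of true matches is binomial with mean $(\alpha(\psi)+o(1))\mu$. It deviates from its mean by $\delta\mu/3$ with probability $\exp(-\Omega(\delta^2\mu))$. Choose $\tau^{L-1}=\delta/30$ and $j=\lceil\delta\mu/3\rceil$, so that $m^j/j!\le\exp(-j)$. Apply Proposition \ref{prop:tail} with exponent $a+D+1$. For large $\kappa$, a union bound over the at most $d^{a+D}$ local motions completes the proof.
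\end{proof}

The lists may contain shifts or any other local model with boundedly many parameters, quantized to polynomial precision. For shifts we obtain matching bounds with explicit constants. Recall that the random window flow has entropy $N\log M$.

\begin{theorem}\label{thm:res}
Consider the random window flow with $\Delta=\lceil d^\beta\rceil$, where $\gamma/(D-1)<\beta<(1+\gamma)/D$, and suppose that
\[
N\log M\sim\theta\,(L-1)\,k_*\qquad\text{for a constant }\theta>0 .
\]
Let $\hat u_W$ maximize the correlation \eqref{eq:score} among the $M$ candidates.
\begin{enumerate}[(a)]
\item Let $k=\exp(-1-\gamma)k_*$. If $\theta<\exp(-1-\gamma)$, then with high probability $\hat u_W=u_W$ for all but $o(N)$ windows.
\item For the same $k$ and sufficiently small $\theta$, with high probability $\hat u_W=u_W$ for all windows. Moreover, every nonnegative solution $x'$ of \eqref{eq:system} with the estimated flow then satisfies $\|x'-x\|_1=o(k)$ with high probability.
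\item For every $k\le n$ and every estimator, the expected fraction of correct windows is at most $K_0/\theta+o(1)$. The constant $K_0$ depends only on the geometry and on $T$, and $K_0=1$ in a regular geometry.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\veps<\min\{\gamma,(D-1)\beta-\gamma\}$. Since $N=\Theta(k_*/\log d)$, Lemma \ref{lem:window} applies. For (a) and (b) we may thus fix a shearing window flow. Here $\tau^{L-1}=\exp(-L)$ and $\log M\sim(\theta/\tau)(L-1)\mu$.

Fix $\delta\in(0,1)$. The correct candidate has more than $(1-\delta)\mu$ matches, except with probability $\exp(-\Omega(\delta^2\mu))$. A wrong candidate differs from the flow on every cell of $W$, so all its matches are false. By Proposition \ref{prop:tail} and $j!\ge j^j\exp(-j)$, some wrong candidate reaches $(1-\delta)\mu$ matches with probability at most
\[
M\exp\Big(-(1-\delta)\mu\big(L-1+\log(1-\delta)-o(1)\big)\Big)+Md^{-a}.
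\]
Take $a$ so large that $NMd^{-a}\to0$. If $\theta<\tau$ and $\delta$ is small, each window fails with probability $o(1)$, and Markov's inequality gives (a). For (b), take $\delta=1/2$. Since $\mu=\Omega(\theta^{-1}\log d)$, each window fails with probability $o(1/N)$ when $\theta$ is small. The claim about $x'$ is Proposition \ref{prop:known}.

For (c), let $q_W$ be the probability that the estimator is correct in $W$. Independence of the $u_W$, Fano's inequality and \eqref{eq:cond} give
\[
\sum_W(q_W\log M-\log2)\le\sum_WI(u_W;b)\le I(\phi;b)\le\Capa(k)+1 .
\]
Divide by $N\log M$ and apply Theorem \ref{thm:cap}.
\end{proof}

\section{Examples and Discussion}\label{sec:disc}

\subsection{Comparison with Single Frames}
By (G3), at least half of the cells lie only on rays of length $\Omega(d)$. Lit pixels are positively correlated. The reduced system of one frame therefore has $\Omega(n\min(1,pd)^\ell)$ columns in expectation, against $O(d^{D-1}\min(1,pd))$ rows. Each criterion of \cite{PSS} asks that the ratio of these numbers be a constant, which forces $k=O(k_1)$. The following table compares the scales.
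\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
geometry & $k_1$ & $k_*$ for $T=2$ & $k_*$ for $T=3$\\
\hline
2D, 3 cameras & $d^{1/2}$ & $d^{4/5}$ & $d^{7/8}$\\
3D, 3 cameras & $d^{3/2}$ & $d^{9/5}$ & $d^{15/8}$\\
3D, 4 cameras & $d^{5/3}$ & $d^{13/7}$ & $d^{21/11}$\\
\hline
\end{tabular}
\end{center}

In a regular geometry, an empty cell has a lit track with probability $(1+o(1))\tau^{L-1}p$. The upper bound follows from \eqref{eq:Z} and the lower bound from positive correlation. Theorem \ref{thm:cap}(b) thus has a simple reading: \emph{the seeding is optimal when there is one ghost that follows the flow for each true particle}. Ghosts in a single frame are far more numerous at this density. They outnumber the particles by a factor of order $d^{(L-\ell)\gamma}$.

\subsection{3D: 4 Cameras and 2 Frames}
For the directions $(\pm1,0,1)$ and $(0,\pm1,1)$ of \cite{PSS}, the capacity is of order $d^{13/7}$. It equals $(7+o(1))d^{13/7}$ nats in the periodic version. Each back-projection then contains of order $d^{4/7}$ ghosts per particle. The smallest resolvable windows have side of order $d^{8/21}(\log d)^{1/3}$, and Theorem \ref{thm:res} only needs displacements that vary over $d^\beta$ cells for some $\beta>1/14$. In the periodic version, cross-correlation reaches at least the fraction $\exp(-8/7)>0.31$ of the capacity.

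\subsection{Scope}
The estimator \eqref{eq:score} only uses which pixels are lit. Recovery of the flow is therefore unaffected by unequal particle brightness, and by the perturbations of the nonzero entries of $A$ considered in \cite{PSS}. The upper bounds concern identical particles and exact counts, and hence also any noisy version of these counts. They do not cover particles that can be told apart by their brightness.

Two constants remain undetermined. For geometries with unequal rays we obtain the capacity only up to a constant factor. For the random window flow in a regular geometry, we do not decide whether recovery is possible when $\exp(-1-\gamma)\le\theta\le1$.

\section{Conclusion}
The amount that tomographic PIV can learn about a shearing flow is bounded uniformly in the seeding density, and the bound is of order $d^{D-1-1/(\ell T-1)}$. For rays of equal length we determined its exact asymptotic value and the unique density that attains it. This density exceeds the single-frame critical values by a power of the resolution. At densities of that order, correlating the reduced systems finds the flow without any prior volume reconstruction, and the flow then removes almost all ghosts.

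\begin{thebibliography}{99}
\bibitem{AG} A.~Alpers and P.~Gritzmann, On the reconstruction of static and dynamic discrete structures, arXiv:1809.06141.
\bibitem{BK} J.~van den Berg and H.~Kesten, Inequalities with applications to percolation and reliability, \emph{J. Appl. Probab.} 22 (1985), 556--569.
\bibitem{DPS} R.~Dalitz, S.~Petra and C.~Schn\"orr, Compressed motion sensing, in \emph{Scale Space and Variational Methods in Computer Vision}, Springer, 2017.
\bibitem{Els06} G.~E.~Elsinga, F.~Scarano, B.~Wieneke and B.~W.~van Oudheusden, Tomographic particle image velocimetry, \emph{Exp. Fluids} 41 (2006), 933--947.
\bibitem{Els11} G.~E.~Elsinga, J.~Westerweel, F.~Scarano and M.~Novara, On the velocity of ghost particles and the bias errors in Tomographic-PIV, \emph{Exp. Fluids} 50 (2011), 825--838.
\bibitem{ET} P.~Erd\H{o}s and P.~Tetali, Representations of integers as the sum of $k$ terms, \emph{Random Structures Algorithms} 1 (1990), 245--261.
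\bibitem{Harris} T.~E.~Harris, A lower bound for the critical probability in a certain percolation process, \emph{Proc. Cambridge Philos. Soc.} 56 (1960), 13--20.
\bibitem{HSW} M.~Holler, A.~Schl\"uter and B.~Wirth, Dimension reduction, exact recovery, and error estimates for sparse reconstruction in phase space, arXiv:2112.09743.
\bibitem{KHJ} I.~Kontoyiannis, P.~Harremo\"es and O.~Johnson, Entropy and the law of small numbers, \emph{IEEE Trans. Inform. Theory} 51 (2005), 466--472.
\bibitem{LM} M.~Luby and M.~Mitzenmacher, Verification-based decoding for packet-based low-density parity-check codes, \emph{IEEE Trans. Inform. Theory} 51 (2005), 120--127.
\bibitem{MMU} C.~M\'easson, A.~Montanari and R.~Urbanke, Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding, \emph{IEEE Trans. Inform. Theory} 54 (2008), 5277--5307.
\bibitem{MTE} M.~Novara, K.~J.~Batenburg and F.~Scarano, Motion tracking-enhanced MART for tomographic PIV, \emph{Meas. Sci. Technol.} 21 (2010), 035401.
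\bibitem{PS} S.~Petra and C.~Schn\"orr, Average case recovery analysis of tomographic compressive sensing, \emph{Linear Algebra Appl.} 441 (2014), 168--198.
\bibitem{PSS} S.~Petra, C.~Schn\"orr and A.~Schr\"oder, Critical parameter values and reconstruction properties of discrete tomography: application to experimental fluid dynamics, \emph{Fund. Inform.} 125 (2013), 285--312; arXiv:1209.4316.
\bibitem{STB} D.~Schanz, S.~Gesemann and A.~Schr\"oder, Shake-The-Box: Lagrangian particle tracking at high particle image densities, \emph{Exp. Fluids} 57 (2016), 70.
\bibitem{Shannon} C.~E.~Shannon, Certain results in coding theory for noisy channels, \emph{Information and Control} 1 (1957), 6--25.
\bibitem{TBF} I.~Tamo, A.~Barg and A.~Frolov, Bounds on the parameters of locally recoverable codes, \emph{IEEE Trans. Inform. Theory} 62 (2016), 3070--3083.
\end{thebibliography}

\end{document}
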